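\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PN}{\mathcal{P}_{\mathcal{T}^{\perp}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\allowdisplaybreaks

\begin{document}

\title{On the Critical Range for Completing\\ Random Euclidean Distance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor network with a finite radio range measures only the small entries of its Euclidean distance matrix, and coherence-based recovery guarantees do not cover such measurements. For $N$ nodes in $\R^d$ with independent coordinates drawn from any bounded atomless law $P$, we show that nuclear norm minimization has a critical range $R_c$ that does not depend on $N$. Below $R_c$, its relative error stays bounded away from zero. Above $R_c$, with a fixed allowance if the support of $P$ has gaps, $O(N\log N)$ random short distances give exact recovery. We determine $R_c$ for every $P$, up to factors independent of $d$: it is $\sqrt d$ times the Wasserstein distance between two linear tilts of $P$ of strength $1/\sqrt d$. For the uniform law on a cube, $R_c$ lies between two absolute constants in all dimensions. If the support of $P$ has a gap, it has order $d^{1/4}$.
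\end{abstract}

\section{Introduction}

Let $\bp_1,\dots,\bp_N\in\R^d$ be the positions of $N$ nodes, and let
\begin{equation}
\bD(i,j)\triangleq|\bp_i-\bp_j|^2,\qquad 1\le i,j\le N,
\end{equation}
be their Euclidean distance matrix (EDM). Since $\bD$ has rank at most $d+2$, it is natural to fill in its missing entries by nuclear norm minimization. With a view to localization in networks of limited connectivity, Kalogerias and Petropulu \cite{KP} bounded the coherence of $\bD$ when the coordinates are independent samples from an arbitrary bounded atomless law.

A coherence bound gives recovery when the measured pairs are uniformly random. A network with radio range $R$, however, can measure only pairs at distance at most $R$. The sampling pattern then depends on the matrix, and every large entry is hidden. Here we determine how large $R$ must be, for every law in the model of \cite{KP} and in every dimension.

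The answer has two parts. First, as $N\to\infty$, there is a transition from inconsistency to exact recovery with the optimal order of measurements (Theorem~\ref{thm:threshold}). Second, the location of this transition is given, up to factors independent of $d$, by a one-dimensional transportation distance (Theorem~\ref{thm:size}). For uniform nodes in a square, the range must exceed half the side, however many nodes are deployed. Yet one fixed range suffices for $[-1,1]^d$ in all dimensions, although typical distances grow like $\sqrt d$.

\textit{Relation to the literature - } Guarantees under uniform sampling began with \cite{CR} and now have optimal order \cite{DC,Yan}; a version for distance geometry is in \cite{TL}. The results of \cite{Drineas,BC} allow nonuniform or value-dependent sampling, but require every entry to have a positive probability of being seen. Sampling by a threshold is studied experimentally in \cite{Naik}, and through a local analysis of a nonconvex program for positive semidefinite matrices in \cite{ReLU}. We know of no earlier determination of the range that nuclear norm minimization needs. Section IV gives further comparisons and the origins of the methods used.

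Section II describes the measurement model and defines the critical range. Section III states and proves the results, and Section IV relates them to earlier work.

\section{Matrix Completion from Short Distances}

Throughout, $P$ is an atomless probability measure on $\R$ with compact support, variance $\sigma^2$ and, after a translation, mean zero. Let $[a,b]$ be the convex hull of its support and $\ell\triangleq b-a$. Let $\gamma$ be the greatest length of a $P$-null subinterval of $[a,b]$, so that $\gamma=0$ when the support is an interval. The nodes $\bp_1,\bp_2,\dots$ are independent with law $\nu\triangleq P^{\otimes d}$. By Fubini's theorem, a nonzero polynomial vanishes only on a $\nu$-null set.

The pairs \emph{in range} form the set $\mathcal R\triangleq\{(i,j):|\bp_i-\bp_j|\le R\}$. Given a set $\Omega\subseteq\mathcal R$ of known entries, we consider the program used in \cite{CR,KP}:
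\begin{equation}\label{eq:program}
\text{minimize }\|X\|_*\quad\text{subject to}\quad X(i,j)=\bD(i,j),\ (i,j)\in\Omega .
\end{equation}
We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\|\cdot\|$ for operator and $L^2$ norms. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The sign of a symmetric operator is taken spectrally, with $\sign(0)=0$.

\begin{lem}[see \cite{CR}]\label{lem:sub}
Let $M$ be a symmetric matrix and $\Pi$ the orthogonal projection onto its column space. Let $\PT X\triangleq\Pi X+X\Pi-\Pi X\Pi$, with image $\mathcal T$, and $\PN\triangleq I-\PT$. The subgradients of $\|\cdot\|_*$ at $M$ are the matrices $\sign(M)+W$ with $\PT W=0$ and $\|W\|\le1$. In particular,
\begin{equation}\label{eq:sub}
\|M+H\|_*\ge\|M\|_*+\langle\sign(M),H\rangle+\|\PN H\|_* .
\end{equation}
\end{lem}

The population counterpart of $\bD/N$ is the operator
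\[
Df(x)\triangleq\int|x-y|^2f(y)\,d\nu(y)\qquad\text{on }L^2(\nu).
\]
Its kernel is a nondegenerate bilinear form in the linearly independent functions $1,x_1,\dots,x_d,|x|^2$. Its image is therefore their span, which we call $U$. Put $S\triangleq\sign(D)$.

\begin{defn}
An operator $Y$ on $L^2(\nu)$ has \emph{propagation} at most $R$ if $1_AY1_B=0$ for all Borel sets with $\dist(A,B)>R$. A \emph{certificate} is a self-adjoint operator of norm at most one that agrees with $S$ on $U$. The \emph{critical range} $R_c=R_c(P,d)$ is the infimum of the propagations of all certificates.
\end{defn}

A bound on propagation is preserved by adjoints, linear combinations and norm limits. Under composition, such bounds add.

\section{The Critical Range of Random EDMs}

The first theorem shows that $R_c$ governs the program \eqref{eq:program}.

\begin{thm}\label{thm:threshold}
Fix $P$, $d$ and $R$.

(a) If $R<R_c$, there is $\eta>0$ such that, almost surely, for all large $N$ and every $\Omega\subseteq\mathcal R$, every solution $\widehat X$ of \eqref{eq:program} satisfies $\|\widehat X-\bD\|_F\ge\eta\|\bD\|_F$.

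(b) If $R>R_c+2\gamma$, there is $C_0=C_0(P,d,R)$ with the following property. Suppose that the diagonal is known and that each unordered pair in range is measured independently with probability $q\ge C_0\log N/N$. Then $\bD$ is the unique solution of \eqref{eq:program} with probability tending to one as $N\to\infty$.
\end{thm}

Thus the transition occurs exactly at $R_c$ when the support of $P$ is an interval. The order of $q$ is optimal, since for $q\le\log N/(2N)$ some node is measured against no other, with probability tending to one.

Our main result locates $R_c$. Let $1,\pi_1=x/\sigma,\pi_2$ be the first three orthonormal polynomials of $P$, and set
\[
\kappa\triangleq\max_{x\in\operatorname{supp}P}\big(1+\pi_1(x)^2+\pi_2(x)^2\big).
\]
This is the unnormalized coherence of $U$ for $d=1$. Note that $\ell\le2\sigma\sqrt\kappa$. The quadratic Wasserstein distance is denoted by $W_2$.

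\begin{thm}\label{thm:size}
Define
\begin{equation}
dP_\pm(x)\triangleq\Big(1\pm\frac{x}{2\ell\sqrt d}\Big)dP(x),\qquad \rho_d\triangleq\sqrt d\;W_2(P_+,P_-).
\end{equation}
There are constants $c,C>0$, depending only on $\kappa$, such that for every $d\ge1$
\begin{equation}
c\,\rho_d\le R_c(P,d)\le C\rho_d .
\end{equation}
Moreover, $2\sigma\le R_c(P,d)<\ell\sqrt d$, where $\ell\sqrt d$ is the diameter of the support of $\nu$.
\end{thm}

The proofs use three standard facts, which we record first.

\begin{lem}\label{lem:tools}
(i) \textup{\cite{Tropp}} Let $X_k$ be independent centered symmetric $n\times n$ matrices with $\|X_k\|\le K$ and $\|\sum\E X_k^2\|\le v$. Then
\[
\mathbb P\Big\{\Big\|\sum X_k\Big\|\ge s\Big\}\le2n\exp\Big(-\frac{s^2}{2v+2Ks/3}\Big).
\]
For $n=1$ and $r\ge1$, the $L^r$ norm of the sum is therefore $O(\sqrt{vr}+Kr)$.

(ii) \textup{\cite[Lemma 6.3 and Theorem 4.12]{LT}} Let $\eta_k$ be finitely many independent bounded nonnegative variables, and let $\epsilon_k$ be independent random signs, independent of them. For a bounded set $\mathcal X$ of vectors and $r\ge1$,
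\[
\Big\|\sup_{x\in\mathcal X}\Big|\sum(\eta_k-\E\eta_k)|x_k|\Big|\Big\|_{L^r}\le4\Big\|\sup_{x\in\mathcal X}\Big|\sum\epsilon_k\eta_kx_k\Big|\Big\|_{L^r}.
\]

(iii) \textup{\cite{Strassen}} Let $\nu_1,\nu_2$ be compactly supported probability measures on $\R^d$ with $\nu_1(A)\le\nu_2\{x:\dist(x,A)\le R\}$ for all closed $A$. Then they have a coupling under which $|x-y|\le R$ almost surely.
\end{lem}

Subsections A--C prove Theorem~\ref{thm:threshold}. There, constants may depend on $P$, $d$ and $R$. Subsections D--G prove Theorem~\ref{thm:size}. There, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$.

\subsection{Reduction to a fixed finite dimension}

Given $\delta>0$, cut $[a,b]$ into finitely many intervals of length at most $\delta/\sqrt d$ and discard the $P$-null ones. A \emph{cell} is a product of $d$ retained intervals, and has diameter at most $\delta$. Two cells are \emph{neighbors} if they differ in just one factor, where they have consecutive retained intervals. The union of two neighbors has diameter at most $\gamma+2\delta$, and the graph of neighbors is connected.

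Let $\cV\supseteq U$ be the space of functions that agree on each cell with some element of $U$. Choose an orthonormal basis $(\varphi_k)$ of $\cV$, each member supported on one cell, and use it to identify operators on $\cV$ with matrices. Put $\Phi(i,k)\triangleq\varphi_k(\bp_i)/\sqrt N$. The matrix $\Gamma\triangleq\Phi^T\Phi$ is block diagonal over the cells and tends to $I$ almost surely. We fix a sequence of nodes for which it does, and take $N$ large.

The isometry $\Psi\triangleq\Phi\Gamma^{-1/2}$ has rows of norm $O(N^{-1/2})$. It sends functions supported on a cell to vectors supported on the nodes of that cell. Furthermore,
\begin{equation}\label{eq:lift}
\bD=N\Psi D_N\Psi^T,\qquad D_N\triangleq\Gamma^{1/2}D\Gamma^{1/2}\to D,\qquad S_N\triangleq\sign(D_N)\to S .
\end{equation}
The last limit holds because $D_N$ and $D$ have the same rank.

\subsection{Failure below the critical range}

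Choose $\delta$ with $R+2\delta<R_c$. Let $\mathcal H$ consist of the operators on $\cV$ whose $(A,B)$ block vanishes for all cells with $\dist(A,B)\le R$. If $D$ minimized the nuclear norm on $D+\mathcal H$, some subgradient at $D$ would be orthogonal to $\mathcal H$. By Lemma~\ref{lem:sub}, its symmetric part, extended by zero on $\cV^\perp$, would be a certificate of propagation at most $R+2\delta$. This is impossible.

Hence $\|D+H\|_*\le\|D\|_*-2\eta_0$ for some $H\in\mathcal H$ and $\eta_0>0$. The matrix $\bD+N\Psi H\Psi^T$ agrees with $\bD$ on $\mathcal R$. By \eqref{eq:lift}, its nuclear norm is eventually at most $\|\bD\|_*-\eta_0N$. Every solution of \eqref{eq:program} then satisfies
\[
\eta_0N\le\|\bD\|_*-\|\widehat X\|_*\le\langle\sign(\bD),\bD-\widehat X\rangle\le\sqrt{d+2}\,\|\bD-\widehat X\|_F .
\]
Since $\|\bD\|_F\le d\ell^2N$, part (a) of Theorem~\ref{thm:threshold} follows.

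\subsection{Exact recovery above the critical range}

Choose a certificate $Y_0$ of propagation at most $R_0$, and $\delta>0$, such that $R_0+2\gamma+4\delta<R$. Nodes in equal or neighboring cells are then in range. Let $\Pi$ and $\mathcal T$ be as in Lemma~\ref{lem:sub} for the matrix $\bD$. The entries of $\Pi=\Psi S_N^2\Psi^T$ are $O(1/N)$.

\subsubsection{A strict certificate}
For each pair of neighbors, consider the subspace of $\cV$ whose members use the same polynomial on both cells. Let $J$ be the average of the orthogonal projections of $L^2(\nu)$ onto these subspaces and onto $\cV$. It is a positive semidefinite contraction of finite rank, and it couples only equal or neighboring cells. By connectedness, its fixed vectors are exactly the elements of $U$. Consequently,
\[
Y\triangleq JY_0J=S+Y^\perp,\qquad Y^\perp U=0,\qquad\|Y^\perp\|<1 .
\]
The self-adjoint operator $Y$ acts on $\cV$. If its $(A,B)$ block is nonzero, all distances between the cells $A$ and $B$ are at most $R_0+2(\gamma+2\delta)<R$. Thus $Y_N\triangleq\Psi Y\Psi^T$ is supported on $\mathcal R$, and \eqref{eq:lift} gives
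\begin{equation}\label{eq:YN}
\|Y_N\|_\infty=O(1/N),\qquad\|\PT Y_N-\sign(\bD)\|_\infty=o(1/N),\qquad\|\PN Y_N\|\to\|Y^\perp\| .
\end{equation}

\subsubsection{The pairs in range control $\mathcal T$}
We claim that
\begin{equation}\label{eq:local}
\|X\|_1\le Cs,\quad\text{where } s\triangleq\sum_{(i,j)\in\mathcal R}|X_{ij}|,\qquad\text{for all }X\in\mathcal T .
\end{equation}
Write $X_{ij}=f_i^T\alpha_j+\beta_i^Tf_j$, where $f_i\triangleq(1,\bp_i,|\bp_i|^2)\in\R^{d+2}$. For a node $i$ in a cell $A$, put $\tilde f_i\triangleq(\sum_{k\in A}f_kf_k^T)^{-1}f_i=O(1/N)$. Define $M_A\triangleq\sum_{j\in A}\alpha_j\tilde f_j^T$ and $M'_A\triangleq\sum_{i\in A}\tilde f_i\beta_i^T$. Then
\[
M'_A+M_B=\sum_{i\in A,\,j\in B}\tilde f_iX_{ij}\tilde f_j^T,
\]
which is $O(s/N^2)$ for equal or neighboring cells. By subtraction, $M_A-M_B=O(s/N^2)$ for neighbors, and hence for all cells. So $M'_B+M_A=O(s/N^2)$ for all $A,B$.

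For $i\in A$ and $j\in B$, put $r_i\triangleq\sum_{k\in A}X_{ik}\tilde f_k$ and $c_j\triangleq\sum_{k\in B}X_{kj}\tilde f_k$. Substitution gives
\[
X_{ij}=f_i^Tc_j+r_i^Tf_j-f_i^T(M'_B+M_A)f_j .
\]
Both $\sum_i|r_i|$ and $\sum_j|c_j|$ are $O(s/N)$. Summing over $i$ and $j$ proves \eqref{eq:local}.

\subsubsection{Random sampling}
Let $\xi$ be a symmetric matrix with independent Bernoulli$(q)$ entries on and above the diagonal. We may assume that $\Omega$ contains all $(i,j)\in\mathcal R$ with $\xi_{ij}=1$. Put $\varepsilon\triangleq\sqrt{\log N/(Nq)}\le C_0^{-1/2}$, with $C_0\ge1$, and $r\triangleq\lceil\log N\rceil$.

Let $\zeta$ be a symmetric matrix whose upper entries are independent, centered, bounded by $1/q$ and of variance at most $1/q$. Let $B$ be deterministic with $\|B\|_\infty\le1$, and let $\circ$ denote the entrywise product. Each entry of $\PT(\zeta\circ B)$ is a linear combination of the upper entries of $\zeta$. Its coefficients are $O(1/N)$, and so is the sum of their squares. Lemma~\ref{lem:tools}(i) and $N^{2/r}\le e^2$ give
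\begin{equation}\label{eq:bern}
\big(\E\|\PT(\zeta\circ B)\|_\infty^r\big)^{1/r}\le C\varepsilon .
\end{equation}
Set $Z\triangleq q^{-1}\xi\circ Y_N$, which is supported on $\Omega$. Apply \eqref{eq:bern} with Markov's inequality, and also Lemma~\ref{lem:tools}(i) for matrices, to $\zeta_{ij}=\xi_{ij}/q-1$. With probability tending to one,
\begin{equation}\label{eq:Z}
\|\PT(Z-Y_N)\|_\infty\le C\varepsilon/N,\qquad\|Z-Y_N\|\le C\varepsilon,\qquad\|\xi\|\le CNq .
\end{equation}

Next consider
\[
\sup_{X\in\mathcal T,\ \|X\|_1\le1}\Big|\sum_{(i,j)\in\mathcal R}(\xi_{ij}/q-1)|X_{ij}|\Big| .
\]
Split the sum into the parts $i\le j$ and $i>j$, and apply Lemma~\ref{lem:tools}(ii) to each. The resulting linear form is $\langle\zeta\circ B,X\rangle=\langle\PT(\zeta\circ B),X\rangle$, where $\zeta_{ij}=\epsilon_{ij}\xi_{ij}/q$ and $B$ is the indicator of that part of $\mathcal R$. By \eqref{eq:bern}, the supremum is at most $C\varepsilon$ with probability tending to one. For large $C_0$, \eqref{eq:local} now yields
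\begin{equation}\label{eq:embed}
\|X\|_1\le\frac Cq\sum_{(i,j)\in\mathcal R}\xi_{ij}|X_{ij}|\qquad\text{for all }X\in\mathcal T .
\end{equation}

\subsubsection{Uniqueness}
Let $H$ vanish on $\Omega$, and put $X\triangleq\PT H$ and $H'\triangleq\PN H$. Then $|X_{ij}|=|H'_{ij}|$ on $\Omega$. The singular value decomposition of $H'$ shows that $\sum\xi_{ij}|H'_{ij}|\le\|\xi\|\,\|H'\|_*$. Therefore \eqref{eq:Z} and \eqref{eq:embed} give $\|X\|_1\le CN\|H'\|_*$. Using $\langle Z,H\rangle=0$ together with \eqref{eq:sub}, \eqref{eq:YN} and \eqref{eq:Z}, we obtain
\begin{align*}
\|\bD+H\|_*-\|\bD\|_*&\ge\langle\sign(\bD)-\PT Z,X\rangle-\langle\PN Z,H'\rangle+\|H'\|_*\\
&\ge\big(1-\|Y^\perp\|-C\varepsilon-o(1)\big)\|H'\|_* .
\end{align*}
For large $C_0$ and $N$, this is positive unless $H'=0$, and in that case $X=0$ as well. Averaging over the nodes completes the proof of Theorem~\ref{thm:threshold}.\hfill$\square$

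\subsection{Characterization of $S$}

The kernel of $D$ is nonnegative and nonzero, so its largest eigenvalue $\lambda$ is positive and has a unit eigenfunction $u\ge0$. For $f\perp1$ we have $\langle f,Df\rangle=-2|\int xf\,d\nu|^2\le0$. There is thus only one positive eigenvalue, counted with multiplicity, and
\begin{equation}\label{eq:S}
Sf=2\langle u,f\rangle u-f,\qquad f\in U .
\end{equation}

Writing $\E$ for integration against $\nu$, put
\[
\alpha\triangleq\E u\in(0,1],\qquad z\triangleq\E[xu]/\alpha\in[a,b]^d,\qquad\tau\triangleq\E[u|x-z|^2],\qquad s^2\triangleq\E|x-z|^2 .
\]
The eigenvalue equation reads $\lambda u=\alpha|x-z|^2+\tau$. Integrating it against $u$ gives $\lambda=2\alpha\tau$, so that $u=1/(2\alpha)+|x-z|^2/(2\tau)$. Integrating this identity gives $s^2/\tau=2\alpha-1/\alpha\le1$. Hence
\begin{equation}\label{eq:tau}
\tau\ge s^2\ge d\sigma^2 .
\end{equation}
It follows that
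\begin{equation}\label{eq:u}
u=\alpha+\sum_{i=1}^dg_i(x_i),\qquad g_i\in\operatorname{span}\{\pi_1,\pi_2\},\qquad\sup_{[a,b]}|g_i|\le\frac{\ell^2}{2\tau}\le\frac{2\kappa}d .
\end{equation}
In particular, $1-\alpha^2=\sum\|g_i\|^2=O(1/d)$.

\subsection{Bounding $R_c$ from below}

\subsubsection{A certificate transports mass}
Let $Y$ be a certificate of propagation at most $R$, and let $f\in U$ be a unit vector. By \eqref{eq:S}, $Sf$ is also a unit vector. If $A'$ is the closed $(R+\varepsilon)$-neighborhood of $A$, then $\|1_ASf\|=\|1_AY1_{A'}f\|\le\|1_{A'}f\|$. Lemma~\ref{lem:tools}(iii) applies for every $\varepsilon>0$ and every certificate, so
\begin{equation}\label{eq:transport}
W_2\big(f^2\nu,(Sf)^2\nu\big)\le R_c .
\end{equation}

Let $s_i\triangleq\|x_i-z_i\|$ and $v\triangleq(x_i-z_i)/s_i$. Then $v\perp u$, and $S$ maps $(u+v)/\sqrt2$ to $(u-v)/\sqrt2$. Comparing the means of $x_i$ in \eqref{eq:transport} gives $2\E[u(x_i-z_i)^2]\le R_cs_i$. Summing over $i$ gives $2\tau\le R_cs\sqrt d$. By \eqref{eq:tau}, $R_c\ge2\sigma$.

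\subsubsection{A formula for $\rho_d$}
Let $w(t)\triangleq e^{-|t|}/2$ be the Laplace density and $F_0$ its distribution function, so that $w=\min\{F_0,1-F_0\}$. Let $F^{-1}$ be the quantile function of $P$. The increasing map $G\triangleq F^{-1}\circ F_0$ carries the Laplace law to $P$. Define
\[
\theta\triangleq d^{-1/2},\qquad o_h(t)\triangleq G(t+h)-G(t-h),\qquad\omega(h)\triangleq\|o_h\|_{L^2(w)} .
\]
The function $\omega$ is nondecreasing. For a positive integer $n$, $o_{nh}$ is a sum of $n$ nonnegative translates of $o_h$, each shifted by less than $nh$. Such a shift changes $w$ by a factor of at most $e^{nh}$. Therefore
\begin{equation}\label{eq:scale}
\sqrt n\,\omega(h)\lesssim\omega(nh)\lesssim n\,\omega(h)\qquad\text{if }nh\le2 .
\end{equation}

For a bounded $P$-centered function $\phi$, put $I_\phi(t)\triangleq\int_t^\infty\phi(G)\,w$. Then
\begin{equation}\label{eq:tail}
|I_\phi|\le\|\phi\|_{L^\infty(P)}\,w,\qquad\text{and}\qquad I_\phi\ge\frac{\sigma^2}{2\ell}\,w\quad\text{for }\phi(x)=x .
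\end{equation}
For the second bound, note that $I_\phi$ is a concave function of $F_0(t)$ that vanishes at $0$ and $1$. Its maximum is $\frac12\int|x|\,dP\ge\sigma^2/(2\ell)$.

\begin{lem}\label{lem:W2}
Let $(1+\phi_\pm)P$ be probability measures with $\phi_\pm$ bounded, and let $W$ be their $W_2$ distance. If $\pm I_{\phi_\pm}\ge\eta w$ with $0<\eta\le1$, then $W\ge\omega(\eta/2)$. If $|I_{\phi_\pm}|\le\eta w$ with $0<\eta\le1/2$, then $W\le\omega(2\eta)$.
\end{lem}

\begin{proof}
The two measures are the images under $G$ of the laws with distribution functions $F_0-I_{\phi_\pm}$. Realize these laws as nondecreasing functions $T_\pm$ of a Laplace variable $T$. The monotone coupling is optimal on the line, so $W^2=\E(G(T_+)-G(T_-))^2$. For $h>0$,
\[
(1-e^{-h})w(t)\le|F_0(t\pm h)-F_0(t)|\le(e^h-1)w(t).
\]
In the first case, $e^{\eta/2}-1\le\eta$ gives $T_+\ge T+\eta/2$ and $T_-\le T-\eta/2$. In the second, $1-e^{-2\eta}\ge\eta$ gives $|T_\pm-T|\le2\eta$.
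\end{proof}

Lemma~\ref{lem:W2}, \eqref{eq:scale} and \eqref{eq:tail} show that $\rho_d\asymp\sqrt d\,\omega(\theta)$. Comparing the means of $P_\pm$ also gives $\rho_d\ge\sigma^2/\ell\gtrsim\ell$. Thus
\begin{equation}\label{eq:rho}
\rho\triangleq\sqrt d\,\omega(\theta)+7\ell\ \asymp\ \sqrt d\,\omega(\theta)\ \asymp\ \rho_d .
\end{equation}

\subsubsection{Choice of the test function}
If $\beta+\sum_ih_i(x_i)$ is a unit vector with all $h_i$ centered, the $i$th marginal of $(\beta+\sum h_i)^2\nu$ has $P$-density $1+2\beta h_i+h_i^2-\|h_i\|^2$. Take
\[
f\triangleq\frac1{\sqrt2}\Big(1+\theta\sum_{i=1}^d\pi_1(x_i)\Big).
\]
By \eqref{eq:u}, $\langle u,f\rangle=1/\sqrt2+O(\theta)$. By \eqref{eq:S}, $Sf$ has the above form with $\beta=1/\sqrt2+O(\theta)$ and $h_i=-\theta\pi_1/\sqrt2+O(\theta^2)$, uniformly on the support of $P$.

The marginals of $f^2\nu$ and $(Sf)^2\nu$ therefore have densities $1+\theta\pi_1+O(\theta^2)$ and $1-\theta\pi_1+O(\theta^2)$, with centered remainders. For $d\ge d_0(\kappa)$, Lemma~\ref{lem:W2}, \eqref{eq:scale} and \eqref{eq:tail} show that each pair of marginals is at $W_2$ distance $\gtrsim\omega(\theta)$. The quadratic cost adds over coordinates, so \eqref{eq:transport} gives $R_c\gtrsim\sqrt d\,\omega(\theta)\asymp\rho_d$. For $d<d_0(\kappa)$ we have $\rho_d\le\ell\sqrt{d_0}\lesssim2\sigma\le R_c$. This proves the lower bound in Theorem~\ref{thm:size}.

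\subsection{A smoothing operator of small propagation}

Let $\E_i$ integrate out the $i$th coordinate. It has propagation at most $\ell$. For $1\le i\le d$ and $k\in\{1,2\}$, define
\[
a_{ik}f\triangleq\E_i[\pi_k(x_i)f],\qquad\cN\triangleq\sum_{i,k}a_{ik}^*a_{ik}.
\]
The operator $\cN$ is a sum of $d$ commuting projections, the $i$th of which projects onto $\operatorname{span}\{\pi_1,\pi_2\}$ in the $i$th variable. Although $\|\cN\|=d$, the bound in the next lemma is independent of $d$. This is the central step of the proof.

\begin{lem}\label{lem:M}
There is an operator $M$ on $L^2(\nu)$ with propagation at most $7\rho$ such that
\[
M1=1\qquad\text{and}\qquad\big\|(I+\cN)^{1/2}M(I+\cN)^{1/2}\big\|\lesssim1 .
\]
\end{lem}

The idea is to smooth with the wave equation in Laplace coordinates. Because $G$ may be irregular, some points tolerate only a short smoothing time. These points are so improbable that resampling six of their coordinates compensates for the loss.

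\begin{proof}
Since $P$ is atomless, the substitution $x_i=G(t_i)$ identifies $L^2(\nu)$ with $L^2(w^{\otimes d})$. We write $G(t)$ for the vector $(G(t_i))_i$.

\emph{Step 1: an auxiliary metric.} Put $m\triangleq\rho+o_{2\theta}/\theta$. This function is bounded above and away from zero, and $\|m\|_{L^2(w)}\lesssim\rho$ by \eqref{eq:scale}. Define
\[
\dist_m(t,t')^2\triangleq\sum_i\Big(\int_{t_i}^{t_i'}m\Big)^2,\qquad\nabla f\triangleq\Big(\frac{\partial_if}{m(t_i)}\Big)_i,\qquad L\triangleq\nabla^*\nabla ,
\]
where the domain of $\nabla$ is the weighted Sobolev space $H^1(w^{\otimes d})$. Then $L1=0$.

The operator $\cos(s\sqrt L)$ has propagation at most $|s|$ with respect to $\dist_m$. This is the classical finite speed of waves \cite{CGT,Sikora,MM}; we include the argument because $m$ is not smooth. Let $\mathbb D$ be the self-adjoint operator $\big(\begin{smallmatrix}0&\nabla^*\\ \nabla&0\end{smallmatrix}\big)$, and put $\psi\triangleq\min\{\dist_m(\cdot,B),\dist_m(A,B)\}$. As $|\nabla\psi|\le1$, conjugation by $e^{\beta\psi}$, with $\beta>0$, changes $\mathbb D$ by an operator of norm at most $\beta$. Hence $\|e^{\beta\psi}e^{\mathrm is\mathbb D}e^{-\beta\psi}\|\le e^{\beta|s|}$. Letting $\beta\to\infty$ gives $1_Ae^{\mathrm is\mathbb D}1_B=0$ when $\dist_m(A,B)>|s|$. The upper left block of $e^{\mathrm is\mathbb D}$ is $\cos(s\sqrt L)$.

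In one variable,
\[
\Big|\int\pi_k(G)fw\Big|\le\sqrt\kappa\int|f-f(0)|\,w\le\sqrt\kappa\int|f'|\,w\lesssim\rho\,\|f'/m\|_{L^2(w)} .
\]
Applying this in each coordinate gives $\langle f,\cN f\rangle\lesssim\rho^2\|\nabla f\|^2$. Consequently,
\begin{equation}\label{eq:NL}
\big\|(I+\cN)^{1/2}\Lambda_j^{-1}\big\|\lesssim2^j,\qquad\text{where }\Lambda_j\triangleq(I+4^{-j}\rho^2L)^{1/2},\quad j\ge0 .
\end{equation}
Note that $\|\Lambda_jf\|^2=\|f\|^2+4^{-j}\rho^2\|\nabla f\|^2$.

\emph{Step 2: a partition of unity.} Put $h_j\triangleq2^{-j}\theta$ and, for $t\in\R$,
\[
G_j(t)\triangleq\frac1{2h_j}\int_{t-h_j}^{t+h_j}G,\qquad e_j(t)\triangleq G_j(t+h_j)-G_j(t-h_j)=\int_0^1o_{2sh_j}(t)\,ds .
\]
Monotonicity of $G$ gives
\[
|G-G_j|\le e_j\le o_{2h_j}\le\ell,\qquad|G_j'|\le2^jm,\qquad|e_j'|\le2^jm ,
\]
and shows that $e_j$ decreases to zero almost everywhere. By \eqref{eq:scale},
\begin{equation}\label{eq:ej}
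d\,\|e_j\|_{L^2(w)}^2\le d\,\omega(2h_j)^2\lesssim2^{-j}\rho^2 .
\end{equation}
For $t\in\R^d$, put $E_j(t)\triangleq\sum_ie_j(t_i)^2$. Both $\sqrt{E_j}$ and $t\mapsto(G_j(t_i))_i$ are $2^j$-Lipschitz for $\dist_m$. The triangle inequality then gives
\begin{equation}\label{eq:compare}
|G(t)-G(t')|\le2\sqrt{E_j(t)}+2^{j+1}\dist_m(t,t').
\end{equation}
Let $\chi_j\triangleq\min\{1,(2-\sqrt{E_j}/\rho)_+\}$, $\psi_0\triangleq\chi_0$ and $\psi_j\triangleq\chi_j-\chi_{j-1}$ for $j\ge1$. These functions satisfy $0\le\psi_j\le1$, $\sum_j\psi_j=1$ and $|\nabla\psi_j|\le2^{j+1}/\rho$ almost everywhere. Moreover,
\begin{equation}\label{eq:support}
\psi_j(t)\ne0\quad\Longrightarrow\quad E_j(t)\le4\rho^2\ \text{ and, if }j\ge1,\ \ E_{j-1}(t)\ge\rho^2 .
\end{equation}

\emph{Step 3: smoothing.} Let $Q_j\triangleq\sinc^2(2^{-j-1}\rho\sqrt L)$, where $\sinc y=\int_0^1\cos(sy)\,ds$. By Step 1, $Q_j$ has $\dist_m$-propagation at most $2^{-j}\rho$, and $Q_j1=1$. By \eqref{eq:compare} and \eqref{eq:support}, $\psi_jQ_j$ has propagation at most $6\rho$ in the original Euclidean metric. The spectral theorem and the product rule give
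\begin{equation}\label{eq:Q}
\|\Lambda_j^2Q_j\|\le5,\qquad\|\Lambda_j\psi_j\Lambda_j^{-1}\|\lesssim1 .
\end{equation}

\emph{Step 4: resampling.} Put $K_0\triangleq I$. For $j\ge1$, abbreviate $e=e_{j-1}$, $E=E_{j-1}$ and $\bar E=\max\{E,\rho^2/8\}$, and define
\[
K_jf\triangleq\frac1{\bar E}\sum_ie(t_i)^2\,\E_if .
\]
This operator has Euclidean propagation at most $\ell$. Its adjoint is $K_j^*g=\mathcal A(g/\bar E)$, where $\mathcal Ag\triangleq\sum_i\E_i[e(t_i)^2g]$. By the Cauchy--Schwarz inequality, $(\mathcal Ag)^2\le(\mathcal A1)\,\mathcal A(g^2)$, and $\mathcal A1=d\|e\|^2$. Integrating and using \eqref{eq:ej}, we get
\begin{equation}\label{eq:A}
\|\mathcal A(g/\bar E)\|^2\le d\|e\|^2\;\E\big[Eg^2/\bar E^2\big]\lesssim2^{-j}\|g\|^2 .
\end{equation}
The gradient of $\E_i[e(t_i)^2g]$ is the vector $\E_i[e(t_i)^2\nabla g]$ with its $i$th component replaced by zero. Hence $|\nabla\mathcal Ag|\le\mathcal A|\nabla g|$. Since $\sqrt{\bar E}$ is $2^{j-1}$-Lipschitz and at least $\rho/\sqrt8$, we also have
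\[
|\nabla(g/\bar E)|\lesssim\big(|\nabla g|+2^j|g|/\rho\big)/\bar E .
\]
Applying \eqref{eq:A} to $g$ and to $|\nabla g|+2^j|g|/\rho$ yields
\begin{equation}\label{eq:K}
\|\Lambda_jK_j^*\Lambda_j^{-1}\|\lesssim2^{-j/2},
\end{equation}
which holds for $j=0$ as well.

\emph{Step 5: summation.} Put $M_j\triangleq\psi_jQ_jK_j^6$. Its propagation is at most $6\rho+6\ell\le7\rho$. We claim that $M_j1=\psi_j$, which is clear for $j=0$.

For $j\ge1$, changing one coordinate changes $E$ by at most $\ell^2$. By induction, $K_j^n1=1$ wherever $E\ge\rho^2/8+(n-1)\ell^2$. Since $\rho\ge7\ell$, the function $1-K_j^61$ is supported where $\sqrt E\le0.48\rho$. By \eqref{eq:support}, the $\dist_m$-distance from this set to $\{\psi_j\ne0\}$ is at least $0.52\cdot2^{1-j}\rho>2^{-j}\rho$. So $\psi_jQ_j(1-K_j^61)=0$, which proves the claim.

Finally,
\[
M_j=\Lambda_j^{-1}\big(\Lambda_j\psi_j\Lambda_j^{-1}\big)\big(\Lambda_j^2Q_j\big)\big((\Lambda_jK_j^*\Lambda_j^{-1})^*\big)^6\Lambda_j^{-1}.
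\]
From \eqref{eq:NL}, \eqref{eq:Q} and \eqref{eq:K},
\[
\big\|(I+\cN)^{1/2}M_j(I+\cN)^{1/2}\big\|\lesssim2^j\cdot2^{-3j}\cdot2^j=2^{-j}.
\]
The series $M\triangleq\sum_jM_j$ converges in norm and has all the required properties.
\end{proof}

\subsection{Assembling the certificate}

With $M$ from Lemma~\ref{lem:M} and $\alpha,g_i$ from \eqref{eq:u}, define
\[
V_1\triangleq\sum_{i,k}a_{ik}^*Ma_{ik},\qquad V_2f\triangleq\alpha f+\sum_i\E_i[g_i(x_i)f],\qquad V\triangleq(I-V_1)V_2 .
\]
The propagation of $V$ is at most $7\rho+3\ell\le8\rho$.

We first bound its norm. The identity $a_{ik}\cN=(I+\cN)a_{ik}$ gives
\[
\sum_{i,k}\|(I+\cN)^{-1/2}a_{ik}f\|^2=\sum_{i,k}\|a_{ik}\cN^{-1/2}f\|^2\le\|f\|^2,
\]
where $\cN^{-1/2}$ is taken to be zero on the kernel of $\cN$. Lemma~\ref{lem:M} and the Cauchy--Schwarz inequality now give $\|V_1\|\lesssim1$. By \eqref{eq:u}, $\|V_2\|\le1+2\kappa$. Thus $\|V\|\lesssim1$.

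Next we compute the action of $V$ on $U$. Since $a_{ik}1=0$, we have $V_11=V_1^*1=0$. Since $M1=1$, the operator $V_1$ fixes every $\pi_k(x_i)$, and hence every centered element of $U$. For $f\in U$ we have $V_2f=\langle u,f\rangle+\alpha(f-\E f)$, so $Vf$ is the constant $\langle u,f\rangle$. Also, $V^*1=V_2^*1=u$. Therefore
\[
V^*Vf=\langle u,f\rangle u,\qquad f\in U .
\]

Choose a positive integer $n\lesssim1$ with $(1-\cos(\pi/n))\|V\|^2\le2$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and put
\[
Y\triangleq-\mathsf T_n\big(I-(1-\cos(\pi/n))V^*V\big).
\]
The argument of $\mathsf T_n$ has spectrum in $[-1,1]$, so $Y$ is a self-adjoint contraction. It acts on $u$ as $-\mathsf T_n(\cos(\pi/n))=1$, and on $U\cap u^\perp$ as $-\mathsf T_n(1)=-1$. By \eqref{eq:S}, it is a certificate. Hence $R_c\le16n\rho\lesssim\rho_d$.

It remains to show that $R_c<\ell\sqrt d$. For small $\eta>0$, the set $A\triangleq\{x\in[a,b]^d:a+\eta\le x_1\le b-\eta\}$ has positive measure. All distances from its points to points of $[a,b]^d$ are at most some $R_1<\ell\sqrt d$. Let $Qf\in U$ be the least squares fit to $f$ on $A$, so that $Q=Q1_A$ and $Q$ is the identity on $U$. Let $S_R$ be the operator whose kernel is that of $S$ restricted to $|x-y|>R$. Its Hilbert--Schmidt norm tends to zero as $R\uparrow\ell\sqrt d$. For $R$ close to this value,
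\[
S-(I-Q)^*S_R(I-Q)=(S-S_R)+Q^*S_R+S_RQ-Q^*S_RQ
\]
is therefore a certificate. The right side shows that its propagation is at most $\max\{R,R_1\}$. This completes the proof of Theorem~\ref{thm:size}.\hfill$\square$

\medskip
The formula $R_c\asymp\sqrt d\,\omega(d^{-1/2})$, which follows from Theorem~\ref{thm:size} and \eqref{eq:rho}, is easy to evaluate. In the next statement, $P$ is fixed and constants may depend on it.

\begin{cor}\label{cor:rates}
Let $d\to\infty$.

(i) If the support of $P$ is not an interval, then $R_c\asymp d^{1/4}$. Otherwise, $R_c=o(d^{1/4})$.

(ii) The critical range stays bounded if and only if $G$ is locally absolutely continuous and $G'\in L^2(w)$. This holds whenever $P$ has a density bounded away from zero on $[a,b]$.

(iii) If $P$ has density proportional to $|x|^\beta$ on $[-1,1]$, then
\[
R_c\asymp\begin{cases}1,&0\le\beta<1,\\ \sqrt{\log d},&\beta=1,\\ d^{(\beta-1)/(4\beta+4)},&\beta>1.\end{cases}
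\]
\end{cor}

\begin{proof}
(i) Since $\int o_h\,dt=2h\ell$, we have $\omega(h)^2\le h\ell\sup o_h$. If $\gamma=0$, then $G$ is uniformly continuous and this bound is $o(h)$. If $\gamma>0$, then $G$ has a jump of size $\gamma$, and $o_h\ge\gamma$ on an interval of length $2h$ around it. Thus $\omega(h)^2\asymp h$.

(ii) Boundedness is equivalent to $\omega(h)=O(h)$, which is the difference quotient criterion for $G'\in L^2(w)$. A density bounded away from zero makes $G$ Lipschitz.

(iii) Here $G(t)=\sign(t)(1-e^{-|t|})^s$ with $s=1/(1+\beta)$. As $h\to0$, $\omega(h)^2\asymp h^{1+2s}+h^2\int_h^1t^{2s-2}dt$, which gives the three cases.
\end{proof}

By part (i), the allowance $2\gamma$ in Theorem~\ref{thm:threshold} is either zero or negligible relative to $R_c$ in high dimension. For the uniform law, the two theorems combine as follows.

\begin{cor}
Let the nodes be uniform on $[-1,1]^d$. There is an absolute constant $C$ such that
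\[
2/\sqrt3\le R_c\le C\qquad\text{for every }d\ge1 .
\]
For fixed $R<R_c$, the program \eqref{eq:program} is inconsistent even if all pairs in range are measured. For fixed $R>R_c$, it recovers $\bD$ from $O_{d,R}(N\log N)$ random pairs in range, with probability tending to one.
\end{cor}

\section{Discussion Regarding Earlier Results}

The coherence bound of \cite{KP} depends on $P$ only through $a$, $b$ and the first four moments. These data do not determine even the order of $R_c$. To see this, remove a short central interval from the uniform law on $[-1,1]$, and restore the moments of orders $0$ to $4$ by adding a small quartic polynomial to the density on the remaining set. The bound of \cite{KP} is unchanged, while $R_c$ passes from order $1$ to order $d^{1/4}$.

It is also pointed out in \cite{KP} that an EDM need not be positive semidefinite, and that this has no effect on its coherence. Under range-limited sampling, the signs of the eigenvalues are the whole obstruction. For a positive semidefinite kernel, the identity would be a certificate of propagation zero. For an EDM, a certificate must carry out the reflection \eqref{eq:S}, and by \eqref{eq:transport} it must move mass to do so.

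The failure below $R_c$ concerns the program \eqref{eq:program}, and is not caused by a lack of information. Javanmard and Montanari \cite{JM} showed that a semidefinite program for the Gram matrix localizes uniform nodes in the unit cube once $R\ge10\sqrt d(\log N/N)^{1/d}$. In the plane, then, the Euclidean constraint reduces the necessary range from a constant to a quantity tending to zero. This agrees with the weak performance of convex completion under value-dependent sampling reported in \cite{Naik}. In high dimension, on the other hand, \eqref{eq:program} succeeds on the uniform cube when only a fraction $(C/\sqrt d)^d$ of the pairs can be measured at all, as a comparison of volumes shows. The assumptions of \cite{Drineas,BC} exclude this regime. Sufficient conditions for general deterministic patterns are given in \cite{Liu}, but they do not identify a critical range.

Several techniques above are borrowed. Inexact dual certificates go back to \cite{Gross}, and the proof of \eqref{eq:embed} follows Talagrand's method for embedding subspaces of $L_1$ \cite{Talagrand}. Building local operators from the wave group is the method of \cite{CGT}. The Chebyshev step is a form of amplitude amplification \cite{BHMT}. The exponent $1/4$ has a discrete precursor in the theorem of Nisan and Szegedy \cite{NS} that the OR of $d$ bits has approximate degree of order $\sqrt d$, because changing $\sqrt d$ bits moves a point by $d^{1/4}$. To our knowledge, the characterization by $\rho_d$ and the construction in Lemma~\ref{lem:M} are new.

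\section{Conclusion}

For every random EDM in the model of \cite{KP}, completion from short distances by nuclear norm minimization is governed by a critical range of order $\sqrt d\,W_2(P_+,P_-)$. The transition is sharp when the support of $P$ is an interval, and above it the optimal order of $N\log N$ measurements suffices. Theorem~\ref{thm:size} is uniform in the dimension, whereas Theorem~\ref{thm:threshold} lets $N$ grow with $d$ fixed. We have not determined how the required $N$ and the constant $C_0$ depend on $d$, nor the exact numerical value of $R_c$ for the square and the cube.

\end{document}
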